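\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\yb}{\bm{y}}
\newcommand{\hb}{\bm{h}}
\newcommand{\gb}{\bm{g}}
\newcommand{\eb}{\bm{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{What Cross-Validation Calibrates: Divergence and Corner Limits in the Kennedy--O'Hagan Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computer models are commonly calibrated against experiments under a Gaussian process model for their systematic error. Kejzlar, Son, Bhattacharya and Maiti proposed to estimate the calibration parameter either by marginal likelihood or by $K$-fold cross-validated predictive likelihood. We determine what the second method estimates. For a scalar linear parameter and a broad class of kernels, it is consistent if and only if the Fisher information gained by doubling the sample tends to infinity. Marginal likelihood needs only the total information to diverge. If the sensitivity of the model lies in the reproducing kernel Hilbert space, the cross-validated estimator is not even bounded in probability. For smooth nonlinear models and tensor-product Mat\'ern kernels on $[0,1]^p$, with the prior variance and the noise scale also estimated, we find the exact limit. It depends only on derivatives at the $2^p$ corners of the cube. If the prior variance may approach zero, the limit is a least squares fit at the corners. Otherwise it is a random extreme point whose law does not depend on the physical process at all.
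\end{abstract}

\section{Introduction}\label{sec:intro}

Most computer models of physical systems contain parameters that must be learned from experiments, and most remain inexact after this is done. The framework of \cite{KoH} accounts for both facts by adding a Gaussian process (GP) discrepancy to the model output. To avoid posterior sampling, \cite{KSBM} developed an empirical Bayes version with two alternative losses, one based on the marginal likelihood and one on the $K$-fold predictive likelihood. They motivate the second by its expected robustness to misspecification, and they report calibration estimates under both. Their theory concerns the physical process and does not describe these estimates.

For the marginal likelihood a good deal is known. \cite{TW} and \cite{TWW} show, under source conditions, that the estimator tends to the parameter whose discrepancy has the smallest norm in the reproducing kernel Hilbert space (RKHS) of the prior. \cite{BW} study a linear coefficient and show, among other things, that it is consistently estimated when its covariate lies outside the RKHS. \cite{DC} single out the minimum-norm parameter as the best one for prediction, on the basis of minimax bounds. One might therefore expect cross-validation to find the same value. The asymptotic theory of GP cross-validation that we know of concerns covariance parameters \citep{Bachoc, BLN, Naslidnyk}, and the limit of a cross-validated calibration parameter does not appear to have been studied.

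We show that this expectation is wrong. Our contributions are as follows.
\begin{itemize}
\item[a)] For a linear parameter we give a necessary and sufficient condition for consistency of cross-validation. The condition fails for every sensitivity in the RKHS, and the estimator is then unbounded in probability. No source condition prevents this.
\item[b)] For nonlinear models with tensor-product Mat\'ern kernels we identify the limit when the loss is minimized jointly over the calibration parameter and the prior variance. Only the corners of the input domain matter. With a positive lower bound on the prior variance, the limit law is the same for all smooth physical processes, including those that the model reproduces exactly.
\item[c)] For the harmonic wave of \cite{KSBM} with a fixed squared exponential kernel, we show that marginal likelihood recovers the amplitude under the GP model, while the cross-validated estimator is unbounded in probability.
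\end{itemize}

Two earlier ideas are related to the mechanism. \cite{FH} write the log marginal likelihood as a sum of cross-validation scores over all training sizes, which suggests that a single score carries only an increment of the information. \cite{RR} show that boundary terms can dominate the integrated bias of a smoothing spline; see also Remark 2.3 of \cite{TWW}.

\subsection{Outline of this paper}
Section \ref{sec:model} sets up the model and the two losses. Section \ref{sec:theory} states the two main theorems and discusses their assumptions. Section \ref{sec:examples} works out two examples. The proofs are in the appendices.

\section{Bayesian model and parameter estimation}\label{sec:model}

We observe a physical process $\zeta_0$ on $\Omega=[0,1]^p$ through
\[
y_i=\zeta_0(t_i)+\sigma_0\epsilon_i,\qquad i=1,\dots,n,
\]
where $\sigma_0>0$, the $t_i$ are uniform on $\Omega$, the $\epsilon_i$ are standard normal, and all are independent. The working model is
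\[
y_i=f_\theta(t_i)+\delta(t_i)+\sigma\epsilon_i,\qquad \delta\sim\mathcal{GP}(0,\eta k).
\]
As in \cite{TWW}, the function $f_\theta$ is known. It may be the computer model itself or a fixed surrogate. We write $g_\theta=\zeta_0-f_\theta$. A bold letter denotes the vector of values at the design points, and $|\cdot|$ is the Euclidean norm.

Fix $K\ge2$, put $a=1-1/K$, and let $n$ run through the multiples of $K$. The index set $S_0=\{1,\dots,n\}$ is split into folds $F_1,\dots,F_K$ of equal size, independently of the data. We condition on the split and put $S_l=S_0\setminus F_l$. The letter $S$ always denotes one of $S_0,\dots,S_K$. The two losses are
\[
L_{MLE}=-\log p(\yb\mid\theta,\eta,\sigma),\qquad
L_{CV}=-\sum_{l=1}^K\log p(\yb_{F_l}\mid \yb_{S_l},\theta,\eta,\sigma).
\]

Let $\tau=\eta/\sigma^2$, $\Sigma_S=I+\tau[k(t_i,t_j)]_{i,j\in S}$ and $\Sigma=\Sigma_{S_0}$. Padding $\Sigma_S^{-1}$ with zeros, define
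\[
A_\tau=\sum_{l=1}^K(\Sigma^{-1}-\Sigma_{S_l}^{-1}).
\]
Each conditional density is a ratio of two marginal densities, so
\begin{equation}\label{eq:loss}
2L_{CV}=n\log(2\pi\sigma^2)+\sum_{l=1}^K\log\frac{\det\Sigma}{\det\Sigma_{S_l}}
+\sigma^{-2}(\gb_\theta+\sigma_0\eb)^TA_\tau(\gb_\theta+\sigma_0\eb).
\end{equation}
Block inversion \citep[see][]{GS} gives $A_\tau=\Sigma^{-1}\Xi^{-1}\Sigma^{-1}$, where $\Xi\preceq I$ is the block diagonal part of $\Sigma^{-1}$ along the folds. Together with the definition of $A_\tau$, this yields
\begin{equation}\label{eq:sandwich}
\Sigma^{-2}\preceq A_\tau\preceq K\Sigma^{-1}.
\end{equation}

\paragraph{Notation} Let $\|\cdot\|$ be the $L^2(\Omega)$ norm, $H$ the RKHS of $k$, and $k_t=k(\cdot,t)$. Let $T$ be the integral operator of $k$, with eigenvalues $\lambda_j$ and $L^2$-orthonormal eigenfunctions $\phi_j$. On $H$ we have $T=\E\,k_{t_1}\otimes k_{t_1}$, and we set $T_S=\sum_{i\in S}k_{t_i}\otimes k_{t_i}$. For $s>0$ put
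\[
\|u\|_s^2=\|u\|_H^2+s\|u\|^2=\ip{u}{(I+sT)u},\qquad N(s)=\sum_j\frac{s\lambda_j}{1+s\lambda_j}.
\]
The $L^2$ Sobolev space of order $r$ is $\cW^r$. Positive constants $c,C$ may change from line to line.

\section{Theoretical analysis of the cross-validated estimator}\label{sec:theory}

\subsection{A criterion for consistency}

Consider first $f_\theta=f_0+\theta h$, where $\theta\in\R$ and $h\ne0$ is continuous. Hold $\eta$ and $\sigma$ at any positive values. After absorbing $\tau$ into $k$ we may take $\tau=1$. With probability tending to one $\hb\neq0$, and then
\[
\hat\theta_{CV}=\frac{\hb^TA_1(\yb-\bm f_0)}{\hb^TA_1\hb},\qquad
\hat\theta_{MLE}=\frac{\hb^T\Sigma^{-1}(\yb-\bm f_0)}{\hb^T\Sigma^{-1}\hb}.
\]
Write $h=\sum_jh_j\phi_j$ and $r_s=(I+sT)^{-1}h$, and define
\[
J(s)=\min_{u\in H}\{\|u\|_H^2+s\|h-u\|^2\}=\sum_j\frac{sh_j^2}{1+s\lambda_j},\qquad
G(s)=sJ'(s)=s\|r_s\|^2.
\]
The minimum is attained at $u=h-r_s$. Up to the factor $\sigma^{-2}$, $J(n)$ is the large-sample Fisher information for $\theta$ in the working model. It is bounded exactly when $h\in H$. Termwise comparison gives
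\[
G(s)\le J(s),\qquad G(s)/2\le J(2s)-J(s)\le G(s),
\]
so $G$ measures the information gained by doubling the sample.

\begin{theorem}\label{thm:linear}
Assume (A1) and (A2) of Section \ref{sec:ass1}.
\begin{itemize}
\item[(i)] Let $\zeta_0=f_{\theta_0}+\delta$, where $\delta$ is a fixed element of $H$ or an independent draw from the GP prior. If $G(s)\to\infty$, then $\hat\theta_{CV}-\theta_0=O_P(G(n)^{-1/2})$. If $J(s)\to\infty$, then $\hat\theta_{MLE}-\theta_0=O_P(J(n)^{-1/2})$.
\item[(ii)] If $G(s)$ does not tend to infinity, then $\hat\theta_{CV}$ does not converge in probability to a real constant, whatever $\zeta_0$ is.
\item[(iii)] If $\liminf_{s\to\infty}G(s)=0$, there is a sequence of sample sizes, the same for every $\zeta_0$, along which $|\hat\theta_{CV}|\to\infty$ in probability.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:linear}. The statement about $\hat\theta_{MLE}$ is included for comparison; consistency under the GP model is due to \cite{BW}.

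\subsubsection{Assumptions for Theorem \ref{thm:linear}}\label{sec:ass1}
\begin{itemize}
\item[(A1)] The kernel $k$ is continuous, $T$ is injective on $L^2(\Omega)$, and for some $\gamma\in(1/2,1)$,
\[
\sup_t\|T^{-\gamma/2}k_t\|_H^2=\sup_t\sum_j\lambda_j^{1-\gamma}\phi_j(t)^2<\infty.
\]
\item[(A2)] $\|r_s\|_\infty^2=o(1+G(s))$ as $s\to\infty$.
\end{itemize}

The bound in (A1) is the embedding condition of \cite{FS}. Since $\lambda^\gamma/(1+s\lambda)\le s^{-\gamma}$, it implies
\begin{equation}\label{eq:embed}
\|(I+sT)^{-1/2}k_t\|_H^2\le Cs^{-\gamma},\qquad \|u\|_\infty^2\le Cs^{-\gamma}\|u\|_s^2 .
\end{equation}
It lets us compare $T_S$ with $|S|T$ in the manner of \cite{CDV}. We need the comparison uniformly in $\tau$.

\begin{lemma}\label{lem:op}
Assume (A1) and fix $\bar\tau<\infty$. With $s=\tau|S|$, define $E=E_{S,\tau}$ by
\[
I+\tau T_S=(I+sT)^{1/2}(I+E)(I+sT)^{1/2}.
\]
There are random variables $X_n=O_P(1)$, depending only on the design, such that for all $\tau\in(0,\bar\tau]$ and all functions $|\varphi|\le1$,
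\[
\|E\|_{HS}\le X_ns^{1/2-\gamma},\qquad |\tr(\varphi(T)E)|\le X_ns^{1/2-\gamma}N(s)^{1/2}.
\]
\end{lemma}

Given the design and $\zeta_0$, the estimator $\hat\theta_{CV}$ is normal with variance $\sigma_0^2V_n/D_n^2$, where $D_n=\hb^TA_1\hb$ and $V_n=|A_1\hb|^2$. To describe these quantities, put
\[
W(n)=\sum_j\frac{nh_j^2}{(1+n\lambda_j)^2(1+an\lambda_j)^2},\qquad
\varepsilon(s)^2=\|r_s\|_\infty^2+s^{-\gamma}G(s).
\]

\begin{lemma}\label{lem:DV}
Assume (A1). For $s\le s'\le2s$,
\begin{equation}\label{eq:step}
G(s)/4\le G(s')\le2G(s),\qquad \|r_s-r_{s'}\|_\infty^2\le Cs^{-\gamma}G(s).
\end{equation}
With $d_n=\min\{G(n),\varepsilon(n)G(n)^{1/2}\}$,
\begin{gather*}
\hb^T\Sigma^{-1}\hb=J(n)+O_P(d_n),\qquad D_n=K\{J(n)-J(an)\}+O_P(d_n),\\
V_n^{1/2}=W(n)^{1/2}+O_P(\varepsilon(n)).
\end{gather*}
Moreover, $G(n)\le K\{J(n)-J(an)\}\le2G(n)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

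\paragraph{Verifying the assumptions} Suppose that $H$ embeds in $\cW^r(\Omega)$ with $r>p$, and put $\gamma'=1-p/(2r)$. The Gagliardo--Nirenberg inequality gives
\[
\sum_j\frac{\lambda_j\phi_j(t)^2}{1+s\lambda_j}=\sup_u\frac{u(t)^2}{\|u\|_s^2}\le C\min\{1,s^{-\gamma'}\}.
\]
Integrating against $s^{\gamma-1}ds$ gives the bound in (A1) for every $\gamma\in(1/2,\gamma')$. That bound is preserved by tensor products, and a positive spectral density makes $T$ injective. Thus (A1) holds for squared exponential kernels, for isotropic Mat\'ern kernels of smoothness above $p/2$, and for tensor-product Mat\'ern kernels of smoothness above $1/2$.

Next suppose that $J(s)=O(s^\alpha)$ with $\alpha<\gamma$. By \eqref{eq:step}, $r_s$ converges uniformly. The limit is zero because $\|r_s\|\to0$, so (A2) holds. If $J(s)\asymp s^\alpha$ with $0<\alpha<\gamma$, the concavity bound $J(Rs)-J(s)\le RG(s)$ with $R$ large gives $G\asymp J$, and both estimators are consistent in the setting of part (i). Slow growth has the opposite effect, since $J(s)=\int_0^sG(x)\,dx/x$.

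\begin{corollary}\label{cor:rkhs}
Assume (A1). If $J(s)=o(\log s)$, and in particular if $h\in H$, then $\hat\theta_{CV}$ is not bounded in probability for any $\zeta_0$.
\end{corollary}

\subsection{The limit under tensor-product Mat\'ern kernels}

Now let $f_\theta$ be nonlinear in $\theta\in\Theta\subset\R^q$. Fix an integer $m\ge2$ and $\kappa_1,\dots,\kappa_p>0$, and take
\begin{equation}\label{eq:matern}
k(t,t')=\prod_{j=1}^p\frac1{2\pi}\int_\R\frac{e^{\mathrm{i}\xi(t^{(j)}-t'^{(j)})}}{(\kappa_j^2+\xi^2)^m}\,d\xi .
\end{equation}
This is the tensor-product Mat\'ern kernel of smoothness $m-1/2$. Define the \emph{corner vector} $Bg\in\R^{2^p}$ of a function $g$ by
\[
(Bg)_v=\Big[\prod_{j=1}^p\big(\partial_j+(2v_j-1)\kappa_j\big)^mg\Big](v),\qquad v\in\{0,1\}^p .
\]
We plug in an estimate $\hat\sigma_n$ for $\sigma$ and let $(\hat\theta_{CV},\hat\eta)$ be any measurable minimizer of $L_{CV}$ over $\Theta\times[\eta_-,\eta_+]$. Here $0\le\eta_-\le\eta_+$ and $0<\eta_+<\infty$.

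\begin{theorem}\label{thm:corner}
Assume (A3) and (A4) of Section \ref{sec:ass2}. Let $\mathcal M=\{Bf_\theta:\theta\in\Theta\}$, and let $Z$ be standard normal in $\R^{2^p}$.
\begin{itemize}
\item[(i)] If $\eta_->0$, then $\hat\eta\to\eta_-$ in probability and
\[
Bf_{\hat\theta_{CV}}\xrightarrow{\ d\ }\argmax_{x\in\mathcal M}Z^Tx,
\]
where the maximizer is almost surely unique. If $\theta\mapsto Bf_\theta$ is one-to-one, then
\[
\hat\theta_{CV}\xrightarrow{\ d\ }\argmax_{\theta\in\Theta}Z^TBf_\theta .
\]
\item[(ii)] If $\eta_-=0$, the distance from $\hat\theta_{CV}$ to $\argmin_{\theta\in\Theta}|B\zeta_0-Bf_\theta|$ tends to zero in probability.
\item[(iii)] If $\eta_->0$ and $L_{MLE}$ is minimized instead, the distance from $\hat\theta_{MLE}$ to $\argmin_{\theta\in\Theta}\|\zeta_0-f_\theta\|_H$ tends to zero in probability.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:corner}. The limit law in (i) does not involve $\zeta_0$, $\sigma_0$, $K$ or $\eta_\pm$. By the symmetry of $Z$, it is degenerate only if $\mathcal M$ is a single point. The limit in (ii) does depend on $\zeta_0$, but smooth changes to $\zeta_0$ away from the corners leave it unchanged. Part (iii) is the familiar limit of \cite{TWW}. It shows that the behavior in (i) is caused by the loss, since the same data suffice for the marginal likelihood.

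\subsubsection{Assumptions for Theorem \ref{thm:corner}}\label{sec:ass2}

Let $\cX$ be the Hilbert tensor product of $p$ copies of $\cW^{m+1}[0,1]$. It consists of the functions with square integrable mixed derivatives of order up to $m+1$ in each variable. It embeds in $H$, and $B$ is bounded on it.
\begin{itemize}
\item[(A3)] The set $\Theta$ is compact, $\zeta_0\in\cX$, and $\theta\mapsto f_\theta$ is Lipschitz from $\Theta$ to $\cX$.
\item[(A4)] $\hat\sigma_n\to\sigma_0$ in probability.
\end{itemize}
The regularity in (A3) holds whenever $\zeta_0(t)$ and $f_\theta(t)$ are smooth. The estimator in (A4) may use the same data, as the difference-based estimator of \cite{KSBM} does. The corners enter through the following lemma, proved in Appendix \ref{app:spectral}.

\begin{lemma}\label{lem:spec}
For the kernel \eqref{eq:matern}, put $b=1/(2m)$ and $\omega(s)=s^{-b}(\log s)^{p-1}$. There is $c_*>0$ with the following property. If $\varphi:[0,\infty)\to[0,\infty)$ is continuously differentiable, $\varphi(\infty)=0$ and $|\varphi'(x)|\le C(1+x)^{-2}$, then as $s\to\infty$
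\[
\frac{\ip{g}{\varphi(sT)g}}{\omega(s)}\longrightarrow c_*|Bg|^2\int_0^\infty\varphi(x)x^{b-1}dx ,
\]
uniformly over bounded subsets of $\cX$. Moreover,
\begin{equation}\label{eq:count}
\#\{j:s\lambda_j\ge1\}\asymp N(s)\asymp s^b(\log s)^{p-1}.
\end{equation}
\end{lemma}

\section{Examples}\label{sec:examples}

\subsection{Transverse harmonic wave}

The simulation of \cite{KSBM} uses the model $\theta_1\sin(5x-\theta_2t+1)$ on $[0,1]^2$ with a squared exponential kernel. The next result covers the calibration of its amplitude; see Appendix \ref{app:wave}.

\begin{corollary}\label{cor:wave}
Let $p\le2$, let $k$ be a fixed squared exponential kernel, and let $h(t)=\sin(w^Tt+\psi)$ be nonzero. Then $\hat\theta_{CV}$ is not bounded in probability for any $\zeta_0$, while $\hat\theta_{MLE}\to\theta_0$ in probability in the setting of Theorem \ref{thm:linear}(i).
\end{corollary}

The case $w=0$ covers the constant mean of a GP. The corollary does not contradict the accurate estimates reported by \cite{KSBM}, which were obtained with $n\le500$ and optimized length scales.

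\subsection{An unknown offset}

Take $p=1$, the Mat\'ern kernel of smoothness $5/2$ (so $m=3$), $f_\theta=f_0+\theta$ and $\Theta=[\theta_-,\theta_+]$. The corner vector of the constant $1$ is $(-\kappa^3,\kappa^3)$. If $\eta_->0$, then $\hat\theta_{CV}$ converges in law to a fair coin toss between $\theta_-$ and $\theta_+$. This happens even when $\zeta_0=f_{\theta_0}$ for an interior point $\theta_0$, in which case $\hat\theta_{MLE}\to\theta_0$. If $\eta_-=0$, then $\hat\theta_{CV}$ converges to the point of $\Theta$ nearest to
\[
\frac{(\kappa-\partial)^3(\zeta_0-f_0)(0)+(\kappa+\partial)^3(\zeta_0-f_0)(1)}{2\kappa^3}.
\]

\section{Conclusion}

The two losses are not interchangeable as calibration methods. Cross-validation scores a parameter only after the discrepancy has been fitted to the training folds. For a smooth model that fit absorbs nearly all of the parameter's effect. Under a tensor-product Mat\'ern kernel, what remains is governed by the corners of the domain, and noise dominates it unless the prior variance is allowed to shrink. These results concern the parameter and do not call the consistency of plug-in predictions into question.

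We assumed a uniform random design, a fixed number of folds, fixed length scales and no emulator variance. Leave-one-out and estimated length scales are not covered. The divergence in Theorem \ref{thm:linear}(iii) is established in general along a subsequence, whereas Theorem \ref{thm:corner} holds along the full sequence. For $p\ge2$, the corners in Lemma \ref{lem:spec} dominate the remaining terms only by a logarithmic factor, so the limits may be approached slowly.

\begin{thebibliography}{99}\small
\bibitem[Bachoc(2018)]{Bachoc} Bachoc, F. (2018). Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. \emph{Bernoulli} 24, 1531--1575.
\bibitem[Bachoc et~al.(2017)]{BLN} Bachoc, F., Lagnoux, A. and Nguyen, T. M. N. (2017). Cross-validation estimation of covariance parameters under fixed-domain asymptotics. arXiv:1610.02872.
\bibitem[Bingham et~al.(1987)]{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
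\bibitem[Bolin and Wallin(2024)]{BW} Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.
\bibitem[Caponnetto and De~Vito(2007)]{CDV} Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.
\bibitem[Dai and Chien(2018)]{DC} Dai, X. and Chien, P. (2018). Another look at statistical calibration: a non-asymptotic theory and prediction-oriented optimality. arXiv:1802.00021.
\bibitem[Fischer and Steinwart(2020)]{FS} Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21(205).
\bibitem[Fong and Holmes(2020)]{FH} Fong, E. and Holmes, C. C. (2020). On the marginal likelihood and cross-validation. \emph{Biometrika} 107, 489--496.
\bibitem[Ginsbourger and Sch\"arer(2021)]{GS} Ginsbourger, D. and Sch\"arer, C. (2021). Fast calculation of Gaussian process multiple-fold cross-validation residuals and their covariances. arXiv:2101.03108.
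\bibitem[Kejzlar et~al.(2020)]{KSBM} Kejzlar, V., Son, M., Bhattacharya, S. and Maiti, T. (2020). A fast and calibrated computer model emulator: an empirical Bayes approach. arXiv:2008.05021.
\bibitem[Kennedy and O'Hagan(2001)]{KoH} Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \emph{J. R. Stat. Soc. B} 63, 425--464.
\bibitem[Naslidnyk et~al.(2023)]{Naslidnyk} Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process regression: cross validation and maximum likelihood. arXiv:2307.07466.
\bibitem[Rice and Rosenblatt(1983)]{RR} Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11, 141--156.
\bibitem[Steinwart et~al.(2006)]{SHS} Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory} 52, 4635--4643.
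\bibitem[Tuo and Wu(2016)]{TW} Tuo, R. and Wu, C. F. J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 767--795.
\bibitem[Tuo et~al.(2020)]{TWW} Tuo, R., Wang, Y. and Wu, C. F. J. (2020). On the improved rates of convergence for Mat\'ern-type kernel ridge regression, with application to calibration of computer models. arXiv:2001.00152.
\bibitem[van~der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Xu and Stein(2017)]{XS} Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 138--175.
\end{thebibliography}

\begin{appendices}

\section{Proofs of Lemmas \ref{lem:op} and \ref{lem:DV}}\label{app:lemmas}

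\paragraph{Lemma \ref{lem:op}} The vectors $v_i=T^{-\gamma/2}k_{t_i}$ are independent and bounded in $H$. Hence $\Delta_S=\sum_{i\in S}(v_i\otimes v_i-T^{1-\gamma})$ is centered and $\E\|\Delta_S\|_{HS}^2\le C|S|$. We have $E=M^{1/2}\Delta_SM^{1/2}$ with $M=\tau T^\gamma(I+sT)^{-1}$. The inequalities $x^\gamma\le1+x$ and $x^{2\gamma-1}\le1+x$ give
\[
\|M\|_{op}\le\tau s^{-\gamma},\qquad \|M\|_{HS}\le\tau s^{-\gamma}N(s)^{1/2}.
\]
Now $\|E\|_{HS}\le\|M\|_{op}\|\Delta_S\|_{HS}$ and $|\tr(\varphi(T)E)|\le\|M\|_{HS}\|\Delta_S\|_{HS}$. Since $\tau|S|^{1/2}\le(\bar\tau s)^{1/2}$, we may take $X_n=\bar\tau^{1/2}\max_S|S|^{-1/2}\|\Delta_S\|_{HS}$. \qed

\paragraph{Lemma \ref{lem:DV}} The bounds on $G(s')$ hold termwise. So do those on
\[
K\{J(n)-J(an)\}=\sum_j\frac{nh_j^2}{(1+n\lambda_j)(1+an\lambda_j)}.
\]
The identity $r_s-r_{s'}=(s'-s)T(I+s'T)^{-1}r_s$ gives $\|r_s-r_{s'}\|_s^2\le G(s)$, and \eqref{eq:embed} completes \eqref{eq:step}.

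Put $s=|S|$ and $\Phi_S(u)=\|u\|_H^2+\sum_{i\in S}(h-u)(t_i)^2$. The minimum of $\Phi_S$ is $q_S=\hb^T\Sigma_S^{-1}\hb$, and the residual vector of the minimizer is $\Sigma_S^{-1}\hb$. Write the minimizer as $h-r_s+e_S$. Since $h-r_s=sTr_s$, the normal equations become
\begin{equation}\label{eq:normal}
(I+T_S)e_S=\xi_S,\qquad \xi_S=\sum_{i\in S}\{r_s(t_i)k_{t_i}-Tr_s\}.
\end{equation}
The summands are independent and centered, so \eqref{eq:embed} gives $\E\|(I+sT)^{-1/2}\xi_S\|_H^2\le Cs^{-\gamma}G(s)$. By Lemma \ref{lem:op},
\begin{equation}\label{eq:eS}
\|e_S\|_n^2+\ip{e_S}{(I+T_S)e_S}=O_P(n^{-\gamma}G(n)).
\end{equation}
Completing the square,
\[
q_S=J(s)+\Big\{\sum_{i\in S}r_s(t_i)^2-G(s)\Big\}-\ip{e_S}{(I+T_S)e_S}.
\]
The term in braces is $O_P(G(s))$ by Markov's inequality and $O_P(\|r_s\|_\infty G(s)^{1/2})$ by Chebyshev's inequality. With \eqref{eq:step} and \eqref{eq:eS}, this gives $q_S=J(s)+O_P(d_n)$. The expansion of $D_n=\sum_l(q_{S_0}-q_{S_l})$ follows.

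Finally, let $\rho_n=Kr_n-(K-1)r_{an}=(I+nT)^{-1}(I+anT)^{-1}h$. For $i\in F_l$,
\begin{equation}\label{eq:Ah}
(A_1\hb)_i=\rho_n(t_i)-Ke_{S_0}(t_i)+\sum_{1\le l'\le K,\ l'\ne l}e_{S_{l'}}(t_i).
\end{equation}
Each $e_S$ is evaluated only at points indexed by $S$. By \eqref{eq:eS}, therefore, $|A_1\hb-\bm\rho_n|=O_P(\varepsilon(n))$. The variable $|\bm\rho_n|^2$ has mean $W(n)$ and variance at most $\|\rho_n\|_\infty^2W(n)\le C\varepsilon(n)^2W(n)$. Hence $|\bm\rho_n|=W(n)^{1/2}+O_P(\varepsilon(n))$. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\paragraph{Step 1) Part (i).} If $G\to\infty$, then (A2) and Lemma \ref{lem:DV} give $D_n\ge G(n)/2$ with probability tending to one. By \eqref{eq:sandwich}, $A_1\Sigma A_1\preceq KA_1$. Both $\sigma_0\eb$ and a prior draw $\bm\delta$ have covariance at most $C\Sigma$, so their inner products with $A_1\hb$ are $O_P(D_n^{1/2})$. For $\delta\in H$,
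\[
(\hb^TA_1\bm\delta)^2\le KD_n\,\bm\delta^T\Sigma^{-1}\bm\delta\le KD_n\|\delta\|_H^2.
\]
Thus $\hat\theta_{CV}-\theta_0=O_P(D_n^{-1/2})$. If $J\to\infty$, then (A2), Lemma \ref{lem:DV} and $G\le J$ give $\hb^T\Sigma^{-1}\hb/J(n)\to1$ in probability. The same argument then applies with $\Sigma^{-1}$ in place of $A_1$.

\paragraph{Step 2) A lower bound on the variance.} Conditional normality gives, for every $\zeta_0$ and $R>0$,
\[
\sup_{x\in\R}\Prob(|\hat\theta_{CV}-x|\le R)\le\E\min\{1,RD_n/(\sigma_0V_n^{1/2})\}+o(1).
\]
For (ii) it is therefore enough to find a subsequence with $D_n^2/V_n=O_P(1)$ and take $R$ small. For (iii) we need a subsequence with $D_n^2/V_n=o_P(1)$. Define
\[
\beta(s)=\frac{d\log(sG(s))}{d\log s}=\frac2{G(s)}\sum_j\frac{sh_j^2}{(1+s\lambda_j)^3}.
\]
Let $n\in[s,2s]$. The Cauchy--Schwarz inequality gives
\[
\beta(s)^2G(s)\le4\sum_j\frac{sh_j^2}{(1+s\lambda_j)^4}\le64\,W(n).
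\]
Also $G(n)\le2G(s)$ and $\varepsilon(n)\le C\varepsilon(s)$ by \eqref{eq:step}. Consider any sequence $s\to\infty$, and round each $s$ up to a multiple $n$ of $K$. Lemma \ref{lem:DV} shows that
\begin{equation}\label{eq:crit}
\varepsilon(s)^2=o\big(\beta(s)^2G(s)\big)\quad\Longrightarrow\quad D_n^2/V_n=O_P\big(G(s)/\beta(s)^2\big).
\end{equation}

\paragraph{Step 3) Choice of the subsequence.} We treat three cases here and the last one in Step 4.

Suppose that $0<\liminf G<R<\infty$. There are arbitrarily large $s$ with $G(s)\le R$ and $\beta(s)\ge1/2$. Otherwise $d\log G/d\log s<-1/2$ at every large $s$ with $G(s)\le R$, which would force $G\to0$. Along these points $\varepsilon(s)\to0$ by (A2), and \eqref{eq:crit} gives $D_n^2/V_n=O_P(1)$.

Suppose that $\liminf G=0<\limsup G$. For every small $x>0$ there are arbitrarily large $s$ with $G(s)=x$ and $G'(s)\ge0$, so that $\beta(s)\ge1$. By (A2) we can also require $\varepsilon(s)\le x$. Letting $x\to0$ in \eqref{eq:crit} gives $D_n^2/V_n=o_P(1)$.

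Suppose that $G\to0$ and $sG(s)$ is unbounded. There are arbitrarily large $s$ with
\begin{equation}\label{eq:beta}
\beta(s)\ge\max\{G(s)^{1/4},(\log s)^{-2}\}.
\end{equation}
Indeed, if \eqref{eq:beta} failed for all large $s$, then $\beta\to0$ and so $G(s)=O(s^{-1/2})$. It would follow that $\int^\infty\beta(s)\,ds/s<\infty$, making $sG(s)$ bounded. Replace each such $s$ by a maximizer of $G$ on $[s,\infty)$. Either the point does not move or $\beta=1$ there, so \eqref{eq:beta} still holds. By (A2), $r_s\to0$ uniformly. Hence, by \eqref{eq:step} and maximality,
\[
\|r_s\|_\infty\le\sum_{i\ge0}\|r_{2^is}-r_{2^{i+1}s}\|_\infty\le Cs^{-\gamma/2}G(s)^{1/2}.
\]
Thus \eqref{eq:crit} applies, and $D_n^2/V_n=O_P(G(s)^{1/2})=o_P(1)$.

\paragraph{Step 4) Bounded $sG(s)$.} In this case the variance comes from the imbalance between folds. By monotone convergence $\sum_jh_j^2/\lambda_j^2<\infty$, so $h=Tw$ for a nonzero $w\in L^2$. Then $sr_s\to w$ and $n\rho_n\to0$ in $L^2$. Lemma \ref{lem:DV} gives $D_n=O_P(1/n)$. It remains to prove that $n^2V_n\to\infty$ in probability.

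Fix an eigenfunction $\phi=\phi_j$, which is bounded and lies in $H$. Let $z_i$ equal $1$ on $F_1$, $-1$ on $F_2$ and $0$ elsewhere, and put $Y_j=\sum_iz_i\phi(t_i)(A_1\hb)_i$. In \eqref{eq:Ah}, the contribution of $\rho_n$ to $Y_j$ is centered with variance at most $Cn\|\rho_n\|^2=o(1/n)$. For the other terms, \eqref{eq:normal} gives, with $s=|S|$,
\[
\sum_{i\in F_l}\phi(t_i)e_S(t_i)=\frac n{Ks}\ip{\phi}{\xi_S}+\ip{U}{e_S},
\]
where $T_{F_l}=T_{S_0}-T_{S_l}$ and
\[
U=\Big(T_{F_l}-\frac nKT\Big)\phi-\frac n{Ks}(T_S-sT)\phi-\frac n{Ks}\phi .
\]
By \eqref{eq:embed}, $\E\|(I+nT)^{-1/2}U\|_H^2=O(n^{1-\gamma})$. By \eqref{eq:eS}, $\|e_S\|_n^2=O_P(n^{-1-\gamma})$. Hence $\ip{U}{e_S}=O_P(n^{-\gamma})=o_P(n^{-1/2})$. The main term does not depend on $l$, so it cancels from $Y_j$ unless $S\in\{S_1,S_2\}$. Therefore
\[
\sqrt n\,Y_j=\frac{\sqrt n}{K-1}\ip{\phi_j}{\xi_{S_2}-\xi_{S_1}}+o_P(1)
=\frac1{a(K-1)\sqrt n}\sum_iz_i(w\phi_j)(t_i)+o_P(1).
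\]
For fixed $d$, the vector $\sqrt n(Y_1,\dots,Y_d)$ converges in law to a centered Gaussian vector $Z_d$ with
\[
\E|Z_d|^2\ge c\Big(\sum_{j\le d}\|w\phi_j\|^2-\|w\|^2\Big),
\]
where $c$ depends only on $K$. The $\phi_j$ are complete by (A1). Multiplication by $\min(|w|,1)$ is a nonzero multiplication operator on $L^2(\Omega)$, so it is not Hilbert--Schmidt. Thus $\E|Z_d|^2\to\infty$ as $d\to\infty$. Since $\E e^{-|Z_d|^2}\le(1+2\E|Z_d|^2)^{-1/2}$, we get $|Z_d|\to\infty$ in probability.

The $d$ vectors $(z_i\phi_j(t_i))_{i\le n}$ have Gram matrix $(2n/K)(I+o_P(1))$. Projecting $A_1\hb$ onto their span gives
\[
n^2V_n\ge(K/2+o_P(1))\sum_{j\le d}nY_j^2 .
\]
Letting $n\to\infty$ and then $d\to\infty$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:spec}}\label{app:spectral}

For $g\in H$, let $\mu_g$ be the spectral measure defined by $\ip{g}{\varphi(T)g}=\int\varphi\,d\mu_g$. We use the identity
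\begin{equation}\label{eq:dual}
\int\frac{d\mu_g(\lambda)}{1+s\lambda}=\sup_{u\ne0}\frac{\ip{g}{u}^2}{\|u\|_s^2}.
\end{equation}

\paragraph{Step 1) Boundary terms for $p=1$.} On $\R$, the RKHS is $\cW^m(\R)$ with inner product $\sum_{j}\binom mj\kappa^{2(m-j)}\int g^{(j)}u^{(j)}$. The space $H$ is $\cW^m[0,1]$ with the norm of the minimal extension. Extend $g$ to a $C^{m-1}$ function $\bar g$ by solving $(\partial-\kappa)^m\bar g=0$ on $(-\infty,0)$ and $(\partial+\kappa)^m\bar g=0$ on $(1,\infty)$. This extension decays exponentially and satisfies $(\kappa^2-\partial^2)^m\bar g=0$ outside $[0,1]$. It is thus orthogonal to all functions vanishing on $[0,1]$, and so it is minimal. Consequently,
\begin{equation}\label{eq:top}
\Big|\|u\|_H^2-\int_0^1(u^{(m)})^2\Big|\le C\|u\|_{C^{m-1}}^2 .
\end{equation}
For $s\ge1$, the Gagliardo--Nirenberg inequalities give
\begin{equation}\label{eq:GN}
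\|u\|_{C^{m-1}}^2\le Cs^{-b}\|u\|_s^2,\qquad \|u\|_{\cW^{m-1}}^2\le Cs^{-2b}\|u\|_s^2 .
\end{equation}

Let $g\in\cW^{m+1}[0,1]$. The jumps of $\bar g^{(m)}$ at $0$ and $1$ are $(Bg)_0$ and $-(Bg)_1$. We may compute $\ip{g}{u}$ from $\bar g$ and any $\cW^m$ extension of $u$. Choose an extension operator that is also bounded in $\cW^{m-1}$, and integrate the top-order term by parts once on each of the three intervals. This gives
\[
\ip{g}{u}=-(Bg)_0u^{(m-1)}(0)+(Bg)_1u^{(m-1)}(1)+\Lambda_g(u),
\]
with $|\Lambda_g(u)|\le C\|g\|_{\cW^{m+1}}\|u\|_{\cW^{m-1}}$. Let $\psi_0,\psi_1,\Pi g\in H$ represent the functionals $-u^{(m-1)}(0)$, $u^{(m-1)}(1)$ and $\Lambda_g(u)$. Then
\begin{equation}\label{eq:decomp}
g=(Bg)_0\psi_0+(Bg)_1\psi_1+\Pi g .
\end{equation}
By \eqref{eq:dual} and \eqref{eq:GN}, $\int(1+s\lambda)^{-1}d\mu_{\Pi g}\le C\min\{1,s^{-2b}\}\|g\|_{\cW^{m+1}}^2$. Integrating against $s^{\alpha-1}ds$ with $\alpha=3b/2$ shows that $T^{-\alpha/2}\Pi$ is bounded from $\cW^{m+1}$ to $H$.

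\paragraph{Step 2) Spectral tails for $p=1$.} Put $\psi_\pm=(\psi_0\pm\psi_1)/\sqrt2$. The reflection $t\mapsto1-t$ is unitary on $H$, commutes with $T$, and maps $\psi_1$ to $(-1)^m\psi_0$. So $\psi_+$ and $\psi_-$ have opposite parity.

Let $\mathcal E_R(U)=\int_0^R\{(U^{(m)})^2+U^2\}$ and $c_m=\sup_UU^{(m-1)}(0)^2/\mathcal E_\infty(U)\in(0,\infty)$. Set $R=s^b$ and $u(t)=R^{1/2-m}U(Rt)$. By \eqref{eq:top} and \eqref{eq:GN}, $\|u\|_s^2=(1+O(1/R))\mathcal E_R(U)$ uniformly in $u$. Thus
\[
s^b\int\frac{d\mu_{\psi_\pm}(\lambda)}{1+s\lambda}=(1+o(1))\sup_U\frac{\{U^{(m-1)}(0)\mp U^{(m-1)}(R)\}^2}{2\,\mathcal E_R(U)} .
\]
The supremum tends to $c_m$. For the lower bound, place a compactly supported near-maximizer for $c_m$ at each end of $[0,R]$, with suitable signs. For the upper bound, take a smooth $0\le\chi\le1$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put $U_0(x)=\chi(x/R)U(x)$ and $U_1(x)=\chi(x/R)U(R-x)$. For $R\ge1$ and $j\le m$ we have $\int_0^R(U^{(j)})^2\le C\mathcal E_R(U)$. The Leibniz rule then gives $\mathcal E_\infty(U_0)+\mathcal E_\infty(U_1)\le(1+C/R)\mathcal E_R(U)$, which proves the upper bound.

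We apply the Hardy--Littlewood--Karamata Tauberian theorem \citep[Section 1.7]{BGT}. It states that if $\mu$ is a finite measure on $(0,\infty)$, $0<b<1$ and $\int(1+s\lambda)^{-1}d\mu\sim cs^{-b}$ as $s\to\infty$, then $\mu(0,\lambda]\sim c\,\lambda^b\sin(\pi b)/(\pi b)$ as $\lambda\to0$. Hence $\mu_{\psi_\pm}(0,\lambda]\sim c_1\lambda^b$, where $c_1>0$ depends only on $m$.

\paragraph{Step 3) Tensor products.} Both $H$ and $T$ are tensor products of their one-dimensional versions. The spectral measure of a tensor product of functions is therefore the multiplicative convolution of their spectral measures. We claim that the distribution function $\mathcal F_d$ for any product of $d$ factors $\psi_\pm$ satisfies
\begin{equation}\label{eq:Fd}
\mathcal F_d(\lambda)\sim c_d\lambda^b\log^{d-1}(1/\lambda),\qquad c_d=c_1^db^{d-1}/(d-1)! .
\end{equation}
This is the usual computation for products of Pareto-type variables. Write $\mathcal F_{d+1}(\lambda)=\int\mathcal F_d(\lambda/x)\,d\mathcal F_1(x)$ and fix a large $R$. The region $x\le R\lambda$ contributes $O(\lambda^b)$. Elsewhere $\mathcal F_d$ may be replaced by its asymptotic form, with a relative error that vanishes as $R\to\infty$. Integration by parts gives
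\[
\int_{x>R\lambda}x^{-b}\log^{d-1}(x/\lambda)\,d\mathcal F_1(x)\sim\frac{c_1b}d\log^d(1/\lambda),
\]
and \eqref{eq:Fd} follows by induction.

Now apply \eqref{eq:decomp} in each coordinate of $g\in\cX$, using the basis $\psi_\pm$. The terms with no factor $\Pi$ add up to
\[
g^\sharp=\sum_{\iota\in\{+,-\}^p}x_\iota\,\psi_{\iota_1}\otimes\dots\otimes\psi_{\iota_p},
\]
where $|x|=|Bg|$ because the change of basis is orthogonal. Distinct summands have opposite parity in some coordinate, so their cross spectral measures vanish. Hence
\[
\mu_{g^\sharp}(0,\lambda]=|Bg|^2(c_p+o(1))\lambda^b\log^{p-1}(1/\lambda).
\]

Every other term is a product of $d<p$ factors $\psi_\pm$ and a function $u$ of the remaining variables. Tensor products of bounded Hilbert space operators are bounded, so Step 1 gives $\int x^{-\alpha}d\mu_u(x)\le C\|g\|_\cX^2$. If $d=0$, the spectral mass of the term in $(0,\lambda]$ is at most $C\lambda^\alpha\|g\|_\cX^2$. If $d\ge1$ and $\lambda$ is small, it is
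\[
\int\mathcal F_d(\lambda/x)\,d\mu_u(x)\le C\lambda^b\log^{d-1}(1/\lambda)\|g\|_\cX^2 .
\]
Both are of smaller order than $\lambda^b\log^{p-1}(1/\lambda)$.

For each of these measures,
\[
\int\varphi(s\lambda)\,d\mu(\lambda)=-\int_0^\infty\varphi'(x)\,\mu(0,x/s]\,dx,
\]
and $\mu(0,x/s]/\omega(s)\le C\|g\|_\cX^2\,x^b(1+|\log x|)^{p-1}$ for $s\ge e$. Dominated convergence gives the stated limit for $g^\sharp$, with $c_*=bc_p$, and the limit zero for the other terms. The cross terms vanish by the Cauchy--Schwarz inequality.

\paragraph{Step 4) Eigenvalue counts.} In one dimension the eigenvalues are the squared singular values of the embedding of $\cW^m[0,1]$, with an equivalent norm, into $L^2$. Hence $\lambda_j\asymp j^{-2m}$. The number of $p$-tuples of positive integers with product at most $y$ is of order $y(\log y)^{p-1}$. This gives the order of the count in \eqref{eq:count}. The order of $N(s)$ follows from $N(s)=\int_0^\infty\#\{j:s\lambda_j\ge x\}(1+x)^{-2}dx$. \qed

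\section{Proof of Theorem \ref{thm:corner}}\label{app:corner}

Put $\tau=\eta/\hat\sigma_n^2$, $\hat\tau=\hat\eta/\hat\sigma_n^2$ and $\bar\tau=2\eta_+/\sigma_0^2$. With probability tending to one, every admissible $\tau$ is at most $\bar\tau$. By \eqref{eq:loss}, $2L_{CV}$ differs by a term free of $(\theta,\eta)$ from
\[
\ell_n(\theta,\tau)=Q_n(\tau)+\hat\sigma_n^{-2}\{\gb_\theta^TA_\tau\gb_\theta+2\sigma_0\eb^TA_\tau\gb_\theta\},
\]
where
\[
Q_n=\sum_{l=1}^K(\pi_{S_0}-\pi_{S_l}),\qquad
\pi_S=\log\det\Sigma_S-\frac{\sigma_0^2}{\hat\sigma_n^2}\,\eb_S^T(I-\Sigma_S^{-1})\eb_S .
\]
Let $\Gamma(\tau)=\omega(n\tau)/\tau$. The estimates in Steps 1--3 are uniform over $\theta\in\Theta$ and $\tau\in[s_n/n,\bar\tau]$, for any given sequence $s_n\to\infty$. On this range $\|E_{S,\tau}\|_{HS}=o_P(1)$ by Lemma \ref{lem:op}.

\paragraph{Step 1) The term free of $\theta$.} With $s=\tau|S|$ and $\|E\|_{HS}\le1/2$,
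\begin{align*}
\log\det\Sigma_S&=\sum_j\log(1+s\lambda_j)+\tr E+O(\|E\|_{HS}^2),\\
\tr(I-\Sigma_S^{-1})&=N(s)+\tr\{(I+sT)^{-1}E\}+O(\|E\|_{HS}^2).
\end{align*}
By Lemma \ref{lem:op}, the terms involving $E$ are $o_P(N(s))$.

The eigenvectors of $\Sigma_S$ do not depend on $\tau$. Hence $\eb_S^T(I-\Sigma_S^{-1})\eb_S=\sum_jw_j(\tau)\chi_j$, where $1\ge w_1\ge w_2\ge\dots\ge0$ and the $\chi_j$ are independent $\chi^2_1$ variables that do not depend on $\tau$. For each $x>0$, summation by parts gives
\[
\Big|\sum_jw_j(\chi_j-1)\Big|\le x\sum_jw_j+\max_{d\ge0}\Big(\Big|\sum_{j\le d}(\chi_j-1)\Big|-xd\Big).
\]
The maximum is $O_P(1)$ by the strong law of large numbers. Using (A4), we obtain
\begin{equation}\label{eq:Q}
Q_n(\tau)=Q(n\tau)+o_P(N(n\tau)),\qquad Q(s)=K\sum_j\int_{as\lambda_j}^{s\lambda_j}\frac{x\,dx}{(1+x)^2}.
\end{equation}
The function $y\mapsto\int_{ay}^yx(1+x)^{-2}dx$ is strictly increasing and at most $Cy/(1+y)$. By \eqref{eq:count}, for a large fixed $R$, at least $cN(s)$ of the values $s\lambda_j$ lie in $[1/R,1]$. So for each $x>1$ and all large $s$,
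\begin{equation}\label{eq:Qmono}
Q(s)\asymp N(s),\qquad Q(xs)-Q(s)\ge c(x)N(s),\quad c(x)>0.
\end{equation}

\paragraph{Step 2) The quadratic term.} Let $R_S=(I+\tau T_S)^{-1}$. For $g\in H$, the vector $\Sigma_S^{-1}\gb$ lists the values of $R_Sg$ on $S$. Hence
\begin{equation}\label{eq:res}
\tau\,\gb^T\Sigma_S^{-1}\gb=\|g\|_H^2-\ip{g}{R_Sg},\qquad \tau|\Sigma_S^{-1}\gb|^2\le\ip{g}{R_Sg}.
\end{equation}
By Lemmas \ref{lem:op} and \ref{lem:spec}, $\ip{g}{R_Sg}=\omega(\tau|S|)\{c_0|Bg|^2+o_P(1)\|g\|_\cX^2\}$ for some $c_0>0$, uniformly in $g\in\cX$. Therefore
\begin{equation}\label{eq:quad}
\gb_\theta^TA_\tau\gb_\theta=\Gamma(\tau)\{Kc_0(a^{-b}-1)|Bg_\theta|^2+o_P(1)\}.
\end{equation}

\paragraph{Step 3) The linear term.} Note that $\tau\partial_\tau\Sigma_S^{-1}=-(I-\Sigma_S^{-1})\Sigma_S^{-1}$. By \eqref{eq:res}, on a set of designs of probability tending to one,
\[
|\tau\partial_\tau\Sigma_S^{-1}\gb|\le|\Sigma_S^{-1}\gb|\le C\Gamma(\tau)^{1/2}\|g\|_\cX\qquad\text{for all }g\in\cX .
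\]
Condition on such a design, and restrict $\tau$ to a block $[\tau',2\tau']$. By (A3), the Gaussian process $\eb^T\Sigma_S^{-1}\gb_\theta/\Gamma(\tau')^{1/2}$ has bounded variance and is Lipschitz in $L^2$ with respect to $(\theta,\log\tau)$. The constants do not depend on $n$ or $\tau'$. Dudley's entropy bound \citep[Corollary 2.2.8]{VW} shows that these processes have bounded expected suprema and are asymptotically equicontinuous. There are $O(\log n)$ blocks, so
\begin{equation}\label{eq:lin}
|\eb^TA_\tau\gb_\theta|+|\eb^T\Sigma^{-1}\gb_\theta|=O_P(\log n)\,\Gamma(\tau)^{1/2}.
\end{equation}

Now fix $\tau_0>0$ and $g\in\cX$, and apply Lemma \ref{lem:DV} to the kernel $\tau_0k$ with $h=g$. Here $W(n)=\tau_0^{-1}\ip{g}{\varphi(n\tau_0T)g}$ with $\varphi(x)=x(1+x)^{-2}(1+ax)^{-2}$. By \eqref{eq:embed},
\[
\varepsilon(n)^2\le Cn^{-\gamma}\ip{g}{(I+n\tau_0T)^{-1}g}=o(\Gamma(\tau_0)).
\]
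Lemma \ref{lem:spec} then gives $|A_{\tau_0}\gb|^2/\Gamma(\tau_0)\to\tilde c^{\,2}|Bg|^2$ in probability, for some $\tilde c>0$. Polarization gives convergence of the conditional covariances. Together with equicontinuity, this shows that for any random $\tau_n\to\tau_0$ in probability,
\begin{equation}\label{eq:clt}
\Gamma(\tau_0)^{-1/2}\eb^TA_{\tau_n}\gb_\theta\xrightarrow{\ d\ }\tilde c\,Z^TBg_\theta\qquad\text{in }C(\Theta).
\end{equation}

\paragraph{Step 4) Parts (i) and (iii).} If $\eta_->0$, then with probability tending to one $\tau$ stays in a fixed compact subset of $(0,\infty)$. There $\Gamma(\tau)\asymp\omega(n)$, which decays polynomially. By \eqref{eq:quad} and \eqref{eq:lin}, $\ell_n=Q_n+o_P(1)$ uniformly. Then \eqref{eq:Q} and \eqref{eq:Qmono} force $\hat\eta\to\eta_-$, so that $\hat\tau\to\tau_0=\eta_-/\sigma_0^2$.

The estimator $\hat\theta_{CV}$ minimizes
\[
\Gamma(\tau_0)^{-1/2}\{\gb_\theta^TA_{\hat\tau}\gb_\theta+2\sigma_0\eb^TA_{\hat\tau}\gb_\theta\}.
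\]
By \eqref{eq:quad} and \eqref{eq:clt}, this process converges in law to $2\sigma_0\tilde c\,(Z^TB\zeta_0-Z^TBf_\theta)$. The term containing $\zeta_0$ does not depend on $\theta$. The convex function $z\mapsto\max_{x\in\mathcal M}z^Tx$ is differentiable almost everywhere, and every maximizer is a subgradient. The maximizer at $z=Z$ is therefore almost surely unique. Under uniform convergence on a compact set, limit points of minimizers minimize the limit. Part (i) follows by the almost sure representation theorem.

For (iii), $\hat\theta_{MLE}$ minimizes $\tau\{\gb_\theta^T\Sigma^{-1}\gb_\theta+2\sigma_0\eb^T\Sigma^{-1}\gb_\theta\}$ at the fitted value of $\tau$. By \eqref{eq:res} and \eqref{eq:lin}, this equals $\|g_\theta\|_H^2+o_P(1)$ uniformly.

\paragraph{Step 5) Part (ii).} The inequalities in this step hold with probability tending to one. Put $\tau_*=n^{-1/(m+1)}$. By \eqref{eq:count},
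\[
\Gamma(\tau)/N(n\tau)\asymp(\tau_*/\tau)^{1+2b},
\]
and $N(n\tau_*)$ grows polynomially and is $o(n)$. From \eqref{eq:Q}, \eqref{eq:Qmono}, \eqref{eq:quad} and \eqref{eq:lin},
\[
\ell_n(\theta,\tau_*)\le CN(n\tau_*),\qquad \ell_n(\theta,\tau)\ge cN(n\tau)\quad\text{for }\tau\ge\tau_* .
\]
Hence $\min\ell_n\le CN(n\tau_*)$ and $\hat\tau\le C\tau_*$.

Fix $x>0$, and let $\Theta_x=\{\theta:|Bg_\theta|^2\ge\min_{\theta'}|Bg_{\theta'}|^2+x\}$. By compactness, $\|g_\theta\|\ge c$ on $\Theta_x$. Fix $s_0$ and consider $\tau\le s_0/n$. Then $\Sigma\preceq CI$, $0\le\log\det\Sigma_S\le C$, and
\[
0\le\eb_S^T(I-\Sigma_S^{-1})\eb_S\le\frac{s_0}n\sum_{i,j\in S}\epsilon_i\epsilon_jk(t_i,t_j)=O_P(1).
\]
It follows that $Q_n(\tau)=O_P(1)$ uniformly. Since $A_\tau-I$ is a signed sum of the padded matrices $I-\Sigma_S^{-1}$, the Cauchy--Schwarz inequality also gives $\eb^T(A_\tau-I)\gb_\theta=O_P(\sqrt n)$ uniformly. The family $\{g_\theta\}$ is compact in $C(\Omega)$. The uniform law of large numbers therefore gives $\eb^T\gb_\theta=o_P(n)$, and $|\gb_\theta|^2\ge cn$ on $\Theta_x$. By \eqref{eq:sandwich}, $\ell_n\ge cn$ on $\Theta_x\times[0,s_0/n]$.

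Thus $\Prob(\hat\theta_{CV}\in\Theta_x,\ n\hat\tau\le s_0)\to0$ for every $s_0$, and so also for some sequence $s_0=s_n\to\infty$. On the remaining range $s_n/n\le\hat\tau\le C\tau_*$ we have $\Gamma(\hat\tau)\ge cn^{1/(2m+2)}$. The bound \eqref{eq:lin} is then $o_P(\Gamma(\hat\tau))$. By \eqref{eq:quad}, $\hat\theta_{CV}$ minimizes a function equal to $|Bg_\theta|^2+o_P(1)$ uniformly in $\theta$. Hence $\Prob(\hat\theta_{CV}\in\Theta_x)\to0$ for every $x>0$, which proves (ii). \qed

\section{Proof of Corollary \ref{cor:wave}}\label{app:wave}

Every element of $H$ is the restriction of a real analytic function on $\R^p$ that vanishes at infinity. Hence $h\notin H$ and $J\to\infty$. It suffices to show that $J(s)=o(\log s)$. Then (A2) holds, and Theorem \ref{thm:linear}(i) and Corollary \ref{cor:rkhs} apply.

After rescaling the coordinates, $k$ is a multiple of a product of kernels $e^{-(x-x')^2/2}$ on a bounded box. The complexified RKHS of one factor on $\R$ has squared norm $\|u\|_*^2=c\int|\hat u(\xi)|^2e^{\xi^2/2}d\xi$ and orthonormal basis $x^je^{-x^2/2}/\sqrt{j!}$ \citep{SHS}. Put
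\[
\chi_M(x)=e^{-x^2/2}\sum_{j<M}\frac{(x^2/2)^j}{j!}.
\]
Then $\|\chi_M\|_*^2=\sum_{j<M}\binom{2j}j4^{-j}\le C\sqrt M$, and $|1-\chi_M|\le C^M/M!$ on any bounded subset of $\mathbb C$. Similar square-root growth appears in the study of noiseless constant data by \cite{XS}.

For a frequency $\nu$, let $u(x)=e^{\mathrm i\nu x}\chi_M(x+\mathrm i\nu/2)$. Then $\hat u(\xi+\nu)=e^{-\xi\nu/2}\hat\chi_M(\xi)$, so $\|u\|_*^2=e^{\nu^2/2}\|\chi_M\|_*^2$. Also $u$ is within $C^M/M!$ of $e^{\mathrm i\nu x}$ on bounded intervals. Taking products over the coordinates, multiplying by $e^{\mathrm i\psi}$ and taking imaginary parts gives
\[
J(s)\le CM^{p/2}+sC^{2M}/(M!)^2 .
\]
With $M=\lceil\log s/\log\log s\rceil$, the second term tends to zero. Thus $J(s)=O\{(\log s/\log\log s)^{p/2}\}$, which is $o(\log s)$ for $p\le2$. \qed

\end{appendices}
\end{document}
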